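\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{{\mathbb R}}
\newcommand{\dist}{{\rm dist}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}
\title{Variable Step-Sizes in Tseng Algorithm and the Exact Complexity of Inclusions with a Monotone Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the inclusion $0\in Ax+Bx$, where $B$ is $L$-Lipschitz continuous and only $A+B$ is assumed maximally monotone. We extend the weak convergence theorem of Le, Tran, Pham and Vo for Tseng algorithm to a family of variable step-size iterations, under a condition which is sharp for two-periodic step-sizes. Then we determine exactly the best worst-case accuracy of deterministic methods using $N$ evaluations of $B$ and any finite number of resolvents of $A$. If $R$ is the initial distance to the solutions, the optimal residual is $2LR/\sqrt{\lfloor (N+1)^2/4\rfloor}$. If $A+B$ is $\alpha$-strongly monotone, the optimal error also has a closed form, with linear rate $2L/(\alpha+\sqrt{\alpha^2+4L^2})$. In both cases we give explicit Tseng-type algorithms and matching lower bounds for every $N$.
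\end{abstract}

\section{Introduction}
Constrained optimization problems, saddle point problems and variational inequalities lead to the inclusion
\begin{equation}\label{main}
0\in Ax+Bx,
\end{equation}
where $H$ is a Hilbert space, $A:H\rightrightarrows H$ has a computable resolvent $J_{\gamma A}$ and $B:H\to H$ is $L$-Lipschitz continuous (see, e.g., \cite{BC}). We write $T:=A+B$, $S:=T^{-1}(0)$, and $R:=\dist(x_0,S)$ for an initial point $x_0$. A standard method for (\ref{main}) is Tseng algorithm \cite{Tseng}
\begin{equation}\label{tseng}
\begin{cases}
y_k=J_{\gamma A}(x_k-\gamma Bx_k),\\
x_{k+1}=y_k+\gamma(Bx_k-By_k).
\end{cases}
\end{equation}
Le, Tran, Pham and Vo \cite{Le} proved that (\ref{tseng}) converges weakly for $\gamma L<1$ if $T$ is maximally monotone and $S\neq\emptyset$, without monotonicity of $A$ or $B$. If $T$ is $\alpha$-strongly monotone and $\gamma^2L^2\le 1-2\gamma\alpha$, they showed that each iteration multiplies the squared error by at most $1-\gamma\alpha$. Their proof is related to the hybrid proximal extragradient analysis of \cite{SS}. Other weakenings of monotonicity, which we do not pursue, are treated in \cite{PR,TD}. Since $B$ may be non-monotone, one can look for a decomposition with small $L$. We ask how much any algorithm can gain from such a decomposition.

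Our starting point is the forward-reflected-backward iteration
\begin{equation}\label{frb}
x_k=J_{\gamma_kA}\big(x_{k-1}-\gamma_kBx_{k-1}-\gamma_{k-1}(Bx_{k-1}-Bx_{k-2})\big)
\end{equation}
of Malitsky and Tam \cite{MT}, who proved weak convergence for monotone $A,B$ and step-sizes in a compact subset of $(0,\frac1{2L})$. For constant step-sizes the bound $\frac1{2L}$ is sharp \cite{Shehu}. If zero step-sizes are allowed, then (\ref{tseng}) is exactly (\ref{frb}) with the step-sizes $(\gamma,0,\gamma,0,\dots)$. Hence we can analyze both methods together and optimize over the whole sequence $(\gamma_k)$.

Let us recall the known rates, with $\kappa:=\alpha/L$. For strongly monotone variational inequalities and saddle point problems, a damped version of (\ref{frb}) reduces the squared error at the rate $(1+\kappa)^{-1}$ per evaluation of $B$ \cite{JM,KLL}. In the monotone case with $A=0$, anchoring gives a residual of order $1/k$ \cite{YR}, and the methods of \cite{LK,YKSR} guarantee $2LR/k$ after $k$ iterations of two evaluations each. For maximally monotone $A$ and monotone $T$, Cai, Oikonomou and Zheng \cite{COZ} obtained the bound $2(R^2+4\|x_1-x_0\|^2)^{1/2}/(\gamma k)$ with $\gamma L<1$. The strongest lower bounds that we know are due to Shugart and Altschuler \cite{SA} and concern Krylov methods with $A=0$. After $N$ evaluations they are $(\frac{3\sqrt3}{2}+o(1))LR/N$ for the residual and, as $\kappa\to0$, $\exp(-(\frac{4}{3\sqrt3}+o(1))\kappa N)R$ for the error. Neither matches the upper bounds. In contrast, the exact complexity of nonexpansive fixed point problems is known \cite{ParkRyu}.

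In this paper we close both gaps for the class of problems considered in \cite{Le}. Our results are the following.
\begin{itemize}
\item[i)] Iteration (\ref{frb}) converges weakly if $\sum\gamma_k^2=\infty$ and a tridiagonal matrix built from $(L\gamma_k)$ has norm less than one (Theorem \ref{weak}). This contains the weak convergence theorem of \cite{Le} and the above result of \cite{MT}. For step-sizes $(\gamma,\delta,\gamma,\delta,\dots)$ the exact condition is $0<L(\gamma+\delta)<1$.
\item[ii)] For $\alpha>0$, the optimal error after $N$ evaluations of $B$ is exactly $R/\sqrt{C_N}$, with $C_N$ given by (\ref{CN}) below (Theorems \ref{optdist} and \ref{lower}). The optimal linear rate is
\begin{equation}\label{q}
q:=\frac{2}{\kappa+\sqrt{\kappa^2+4}},
\end{equation}
and a constant step-size attains it (Theorem \ref{lin}). One has $q^{-2}>1+\max\{\kappa,\kappa^2\}$, so the gain is largest when $L$ is small, which is the situation of \cite{Le}.
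\item[iii)] For $\alpha=0$, the optimal residual is exactly $2LR/\sqrt{\lfloor (N+1)^2/4\rfloor}$ (Theorems \ref{optres} and \ref{lower}).
\end{itemize}

Section \ref{sec2} collects notation and three lemmas. The convergence theorems and the lower bounds are in Section \ref{sec3}. Section \ref{sec4} contains examples, and Section \ref{sec5} lists some questions which remain open.

\section{Notations and preliminaries}\label{sec2}
Throughout, $H$ is a real Hilbert space with inner product $\<\cdot,\cdot\>$ and norm $\|\cdot\|$. For $\alpha\ge0$, a mapping $T:H\rightrightarrows H$ is called $\alpha$-monotone if
$$
\<u-v,x-y\>\ge\alpha\|x-y\|^2\quad\forall\,x,y\in H,\ u\in Tx,\ v\in Ty.
$$
This means monotone if $\alpha=0$ and $\alpha$-strongly monotone if $\alpha>0$. A monotone mapping is maximally monotone if it has no proper monotone extension. We set $J_{\gamma A}:=(Id+\gamma A)^{-1}$ for $\gamma>0$, and $J_{0A}:=Id$. If $T$ is maximally monotone and $\alpha$-monotone, then $J_{\gamma T}$ is defined on $H$ and $(1+\gamma\alpha)^{-1}$-Lipschitz continuous. Moreover $T^{-1}(0)$ is closed and convex, and it is a singleton if $\alpha>0$ \cite{BC}.

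\begin{lemma}[Br\'ezis--Lions \cite{BL}]\label{BLl}
Let $T$ be maximally monotone with $T^{-1}(0)\ne\emptyset$, and let $\gamma_k\ge0$ satisfy $\sum\gamma_k^2=\infty$. Then every sequence with $y_k=J_{\gamma_kT}(y_{k-1})$ converges weakly to a zero of $T$.
\end{lemma}

The existence of $J_{\gamma A}$, which is assumed in \cite{Le}, follows from the other hypotheses.

\begin{lemma}\label{res}
Let $B$ be $L$-Lipschitz continuous and let $T=A+B$ be maximally monotone and $\alpha$-monotone. If $\gamma\ge0$ and $\gamma L<1+\gamma\alpha$, then $J_{\gamma A}$ is single-valued and defined on $H$. For $\alpha>0$ this holds whenever $\gamma^2L^2\le1+2\gamma\alpha$.
\end{lemma}
\begin{proof}
Let $\gamma>0$. We have $z\in y+\gamma Ay$ if and only if $y=J_{\gamma T}(z+\gamma By)$. The right-hand side is a contraction in $y$ with constant $\gamma L/(1+\gamma\alpha)$. The last claim follows from $1+2\gamma\alpha<(1+\gamma\alpha)^2$.
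\end{proof}

For a nonnegative sequence $b=(b_k)_{k\ge1}$, let $\Lambda(b)\in[0,\infty]$ be the least constant such that
\begin{equation}\label{Lam}
2\sum_{k\ge1}b_k\xi_k\xi_{k+1}\le\Lambda(b)\sum_{k\ge1}\xi_k^2
\end{equation}
for all finitely supported real sequences $(\xi_k)$. It is the norm of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b_k$. Finite sequences are extended by zeros, and $b_0:=0$.

\begin{lemma}\label{schur}
For every positive sequence $(d_k)_{k\ge0}$, one has
$$
\sup_{k}b_k\le\Lambda(b)\le\sup_{k\ge1}\frac{b_{k-1}d_{k-1}+b_kd_{k+1}}{d_k}.
$$
In particular, $\Lambda(b)\le\sup_k(b_k+b_{k+1})$.
\end{lemma}
\begin{proof}
For the first inequality, take $\xi_k=\xi_{k+1}=1$ and all other entries zero. For the second, multiply $2\xi_k\xi_{k+1}\le\frac{d_{k+1}}{d_k}\xi_k^2+\frac{d_k}{d_{k+1}}\xi_{k+1}^2$ by $b_k$ and sum over $k$.
\end{proof}

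\section{Main results}\label{sec3}
We work under two assumptions. Neither $A$ nor $B$ has to be monotone.\\

\noindent$\mathbf{Assumption\;1}:$ $B:H\to H$ is $L$-Lipschitz continuous, with $L>0$.\\

\noindent$\mathbf{Assumption\;2}:$ $T=A+B$ is maximally monotone and $\alpha$-monotone, with $\alpha\ge0$, and $S\neq\emptyset$.

\subsection{Weak Convergence}
Given step-sizes $\gamma_k\ge0$, put $x_{-1}:=x_0$, $\gamma_0:=0$ and consider for $k\ge1$
\begin{equation}\label{alg}
x_k=J_{\gamma_kA}\big(x_{k-1}-\gamma_kBx_{k-1}-\theta_{k-1}(Bx_{k-1}-Bx_{k-2})\big),\qquad\theta_k:=\frac{\gamma_k}{1+2\alpha\gamma_k}.
\end{equation}
For $\alpha=0$ this is (\ref{frb}). For $\gamma_k=\frac1{2L}$ the damping $\theta_k$ is the one used in \cite{JM,KLL}. Computing $x_N$ takes $N$ evaluations of $B$ and at most $N$ resolvents. We write
$$
\Delta_k:=x_k-x_{k-1},\qquad g_k:=Bx_k-Bx_{k-1},
$$
so that $\|g_k\|\le L\|\Delta_k\|$, and
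\begin{equation}\label{Pw}
P_0:=1,\qquad P_k:=(1+2\alpha\gamma_k)P_{k-1},\qquad w_k:=L\gamma_kP_{k-1}=L\theta_kP_k.
\end{equation}
The next lemma uses the energy of \cite{MT}, but we keep all cross terms instead of estimating them one at a time.

\begin{lemma}\label{key}
Let Assumptions 1, 2 hold, let $x^*\in S$ and suppose that $\gamma_kL<1+\gamma_k\alpha$ for $k\le N$. Put $s_k:=\|\Delta_k\|$ for $k\le N$ and $s_{N+1}:=\|x_N-x^*\|$. Then
\begin{equation}\label{Q}
\sum_{k=1}^{N+1}P_{k-1}s_k^2-2\sum_{k=1}^Nw_ks_ks_{k+1}\le\|x_0-x^*\|^2.
\end{equation}
\end{lemma}
\begin{proof}
If $\gamma_k>0$, then (\ref{alg}) provides $v_k\in Tx_k$ with
\begin{equation}\label{vk}
\gamma_kv_k=-\Delta_k+\gamma_kg_k-\theta_{k-1}g_{k-1}.
\end{equation}
If $\gamma_k=0$, then (\ref{vk}) holds with $v_k:=0$. Let $z_k:=x_k-x^*$. In both cases $\alpha\gamma_k\|z_k\|^2\le\<\gamma_kv_k,z_k\>$. Since $-2\<\Delta_k,z_k\>=\|z_{k-1}\|^2-\|z_k\|^2-\|\Delta_k\|^2$, we obtain
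$$
(1+2\alpha\gamma_k)\|z_k\|^2-2\gamma_k\<g_k,z_k\>\le\|z_{k-1}\|^2-2\theta_{k-1}\<g_{k-1},z_{k-1}\>-\|\Delta_k\|^2-2\theta_{k-1}\<g_{k-1},\Delta_k\>.
$$
Multiply by $P_{k-1}$ and set $E_k:=P_k(\|z_k\|^2-2\theta_k\<g_k,z_k\>)$ and $s_0:=0$. Then
$$
E_k\le E_{k-1}-P_{k-1}s_k^2+2w_{k-1}s_{k-1}s_k,\qquad1\le k\le N,
$$
with $w_0=0$. It remains to sum these inequalities and to use $E_0=\|z_0\|^2$ and $E_N\ge P_Ns_{N+1}^2-2w_Ns_Ns_{N+1}$.
\end{proof}

\begin{theorem}\label{weak}
Let Assumptions 1, 2 hold with $\alpha=0$, and let $\gamma_k\ge0$ satisfy
$$
\Lambda:=\Lambda\big((L\gamma_k)_{k\ge1}\big)<1\qquad\text{and}\qquad\sum_k\gamma_k^2=\infty.
$$
Then the sequence $(x_k)$ generated by (\ref{alg}) is well defined and converges weakly to a solution of (\ref{main}). The condition $\Lambda<1$ holds in particular if $L\sup_k(\gamma_k+\gamma_{k+1})<1$.
\end{theorem}
\begin{proof}
Lemma \ref{schur} gives the last claim and also $L\gamma_k<1$, so Lemmas \ref{res} and \ref{key} apply. Here $P_k=1$ and $w_k=L\gamma_k$. From (\ref{Lam}) and (\ref{Q}) we get
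$$
\sum_{k\ge1}\|\Delta_k\|^2\le\frac{R^2}{1-\Lambda}.
$$
Let $u_k:=x_k-\gamma_kg_k$. Then $\|x_k-u_k\|\le\|\Delta_k\|\to0$, and (\ref{vk}) reads $u_k=u_{k-1}-\gamma_kv_k$.

We compare $(u_k)$ with exact proximal sequences, as in the almost-orbit technique of \cite{MK}. Fix $n$ and define $y^n_n:=u_n$, $y^n_k:=J_{\gamma_kT}(y^n_{k-1})$ for $k>n$, and $D_k:=u_k-y_k^n$. Then $D_{k-1}-D_k=\gamma_kv_k-(y^n_{k-1}-y^n_k)$ and $x_k-y_k^n=D_k+\gamma_kg_k$. Hence
$$
\<D_{k-1}-D_k,D_k+\gamma_kg_k\>\ge0,
$$
by the monotonicity of $T$ if $\gamma_k>0$, and trivially if $\gamma_k=0$. Consequently
\begin{align*}
\|D_k\|^2-\|D_{k-1}\|^2&=-\|D_{k-1}-D_k\|^2-2\<D_{k-1}-D_k,D_k\>\\
&\le-\|D_{k-1}-D_k\|^2+2\<D_{k-1}-D_k,\gamma_kg_k\>\le\|\gamma_kg_k\|^2\le\|\Delta_k\|^2.
\end{align*}
Since $D_n=0$, it follows that
$$
\sup_{k\ge n}\|u_k-y_k^n\|\le\varepsilon_n:=\Big(\sum_{k>n}\|\Delta_k\|^2\Big)^{1/2},\qquad\varepsilon_n\to0.
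$$
By Lemma \ref{BLl}, $(y^n_k)_k$ converges weakly to some $\bar y^n\in S$. The weak lower semicontinuity of the norm gives $\|\bar y^n-\bar y^m\|\le\varepsilon_n+\varepsilon_m$. Thus $(\bar y^n)$ converges strongly to some $\tilde x\in S$. For every unit vector $z$ and every $n$,
$$
\limsup_{k\to\infty}|\<u_k-\tilde x,z\>|\le\varepsilon_n+\|\bar y^n-\tilde x\|.
$$
Letting $n\to\infty$, we see that $(u_k)$, and therefore $(x_k)$, converges weakly to $\tilde x$.
\end{proof}

\begin{remark}
i) For the step-sizes $(\gamma,0,\gamma,0,\dots)$, iteration (\ref{alg}) becomes
\begin{equation}\label{damped}
x_{2k+1}=J_{\gamma A}(x_{2k}-\gamma Bx_{2k}),\qquad x_{2k+2}=x_{2k+1}+\frac{\gamma}{1+2\gamma\alpha}(Bx_{2k}-Bx_{2k+1}).
\end{equation}
With $\alpha=0$ this is Tseng algorithm, and Theorem \ref{weak} reduces to \cite[Theorem 3]{Le}.

ii) The condition $\sum\gamma_k^2=\infty$ cannot be weakened, and the bound $L(\gamma+\delta)<1$ is sharp for every two-periodic sequence $(\gamma,\delta,\gamma,\delta,\dots)$. See Example \ref{ex1}.
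\end{remark}

\subsection{Linear Convergence}
Now let $\alpha>0$ and $\kappa=\alpha/L$, and denote by $\tilde x$ the unique solution of (\ref{main}). The number $q$ in (\ref{q}) satisfies $q^{-1}-q=\kappa$. We begin with step-sizes which do not depend on the number of iterations.

\begin{theorem}\label{lin}
Let Assumptions 1, 2 hold with $\alpha>0$.

i) If $\gamma>0$ and $\gamma^2L^2\le1+2\gamma\alpha$, then (\ref{damped}) satisfies $\|x_{2k}-\tilde x\|^2\le(1+2\gamma\alpha)^{-k}R^2$ for all $k$.

ii) If $\gamma_k=\frac1{2qL}$ for all $k\ge1$, then (\ref{alg}) satisfies $\|x_N-\tilde x\|\le\sqrt2\,q^NR$ for all $N$.
\end{theorem}
\begin{proof}
Let $b_j:=L\gamma_j/\sqrt{1+2\alpha\gamma_j}$. In case i), $b_j\le1$ for odd $j$ and $b_j=0$ for even $j$. In case ii), $1+2\alpha\gamma_j=1+\kappa/q=q^{-2}$ and so $b_j=\frac12$. In both cases the iterates are well defined by Lemma \ref{res}. With $\xi_j:=\sqrt{P_{j-1}}\,s_j$, inequality (\ref{Q}) becomes
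$$
\sum_{j=1}^{N+1}\xi_j^2-2\sum_{j=1}^Nb_j\xi_j\xi_{j+1}\le R^2.
$$
In case i) with $N=2k$, the left-hand side is at least $\xi_{N+1}^2+\sum_{j=1}^k(\xi_{2j}-\xi_{2j-1})^2$. In case ii) it equals $\frac12\big(\xi_1^2+\xi_{N+1}^2+\sum_{j=1}^N(\xi_{j+1}-\xi_j)^2\big)$. Since $\xi_{N+1}^2=P_N\|x_N-\tilde x\|^2$, both estimates follow.
\end{proof}

Thus damping the correction in Tseng algorithm enlarges the range $\gamma^2L^2\le1-2\gamma\alpha$ of \cite[Theorem 4]{Le} to $\gamma^2L^2\le1+2\gamma\alpha$. It also gives a better factor, since $(1+2\gamma\alpha)^{-1}<1-\gamma\alpha$ for $0<\gamma\alpha<\frac12$.

Next we optimize the step-sizes for a given $N\ge1$. Define the Fibonacci polynomials in $\kappa$ by
$$
F_{-1}=1,\qquad F_0=0,\qquad F_{k+1}=\kappa F_k+F_{k-1}\quad(k\ge0),
$$
and put
\begin{equation}\label{CN}
\lambda_N:=\max\Big\{\kappa,\sqrt{F_{N-1}/F_{N+1}}\Big\},\qquad C_N:=\frac{(\lambda_NF_{N+1}+F_N)(\lambda_NF_N+F_{N-1})}{\lambda_N}.
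\end{equation}
So $C_N=F_{N+1}F_{N+2}/\kappa$ if $\lambda_N=\kappa$, which is always the case for $\kappa\ge1$, and $C_N=(F_N+\sqrt{F_{N-1}F_{N+1}})^2$ otherwise. With $N$ fixed, define $\lambda_{k-1}:=\kappa+1/\lambda_k$ for $k=N,\dots,1$, and
\begin{equation}\label{steps}
w_k:=\frac{F_k}{\kappa}\Big(\lambda_kF_{k+1}-\frac{F_{k-1}}{\lambda_k}\Big),\qquad P_k:=1+2\kappa\sum_{j=1}^kw_j,\qquad\gamma_k:=\frac{w_k}{LP_{k-1}}.
\end{equation}
Then $w_0=0$, and this notation agrees with (\ref{Pw}).

\begin{theorem}\label{optdist}
Let Assumptions 1, 2 hold with $\alpha>0$. The step-sizes $\gamma_1,\dots,\gamma_N$ in (\ref{steps}) are nonnegative, iteration (\ref{alg}) is well defined, and
$$
\|x_N-\tilde x\|\le\frac{R}{\sqrt{C_N}}.
$$
\end{theorem}
\begin{proof}
For $0\le k\le N$ let
$$
\Pi_k:=\frac{(\lambda_kF_{k+1}+F_k)(\lambda_kF_k+F_{k-1})}{\lambda_k}=\lambda_kF_kF_{k+1}+\frac{F_kF_{k-1}}{\lambda_k}+F_k^2+F_{k-1}F_{k+1}.
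$$
Then $\Pi_0=1$ and $\Pi_N=C_N$. Let $1\le k\le N$. The two recursions give $\lambda_kF_{j+1}+F_j=\lambda_k(\lambda_{k-1}F_j+F_{j-1})$ for $j\ge0$. Taking $j=k$ and $j=k-1$, we get
\begin{equation}\label{id1}
\Pi_k=\lambda_{k-1}\lambda_k\Pi_{k-1}=(1+\kappa\lambda_k)\Pi_{k-1}.
\end{equation}
They also give
\begin{align*}
\Pi_{k-1}+\kappa w_{k-1}&=2\lambda_{k-1}F_{k-1}F_k+F_{k-1}^2+F_{k-2}F_k\\
&=2F_{k-1}F_k/\lambda_k+F_{k-1}F_{k+1}+F_k^2=\Pi_k-\kappa w_k.
\end{align*}
Since $P_0=\Pi_0+\kappa w_0$, induction yields
\begin{equation}\label{id2}
P_{k-1}=\Pi_{k-1}+\kappa w_{k-1}=\Pi_k-\kappa w_k,\qquad P_k=\Pi_k+\kappa w_k.
\end{equation}

First we show that all $w_k$ are nonnegative. By (\ref{id1}) and (\ref{id2}), $w_k+w_{k-1}=\lambda_k\Pi_{k-1}$, and hence
\begin{equation}\label{id3}
w_k-w_{k-2}=\lambda_{k-1}\Pi_{k-2}(\lambda_k\lambda_{k-2}-1),\qquad2\le k\le N.
\end{equation}
As $F_{k+1}\ge F_{k-1}$, we have $w_k\ge0$ whenever $\lambda_k\ge1$. The choice of $\lambda_N$ gives $w_N\ge0$. Either $\kappa\ge1$ or $\lambda_N\le1$, so $\lambda_{N-1}\ge1$ and $w_{N-1}\ge0$. It now suffices to check that $w_k\ge0$ implies $w_{k-2}\ge0$. This is clear if $\lambda_{k-2}\ge1$. If $\lambda_{k-2}<1$, then also $\lambda_k<1$, because $\lambda_k\ge1$ would give $\lambda_{k-2}\ge\kappa+\frac1{\kappa+1}\ge1$. In this case (\ref{id3}) shows that $w_{k-2}\ge w_k\ge0$.

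Next, (\ref{id1}) and (\ref{id2}) imply
$$
\kappa\Big(\lambda_{k-1}w_{k-1}+\frac{w_k}{\lambda_k}\Big)=\lambda_{k-1}(P_{k-1}-\Pi_{k-1})+\frac{\Pi_k-P_{k-1}}{\lambda_k}=\kappa P_{k-1}.
$$
Moreover $(\lambda_N-\kappa)w_N=0$ by the choice of $\lambda_N$. Therefore
\begin{equation}\label{id4}
P_{k-1}=\lambda_{k-1}w_{k-1}+\frac{w_k}{\lambda_k}\quad(1\le k\le N),\qquad P_N=\lambda_Nw_N+C_N.
\end{equation}
In particular $w_k/\lambda_k\le P_{k-1}$ and $\lambda_kw_k\le P_k$. Thus $w_k^2\le P_{k-1}P_k$, that is, $\gamma_k^2L^2\le1+2\gamma_k\alpha$. So Lemmas \ref{res} and \ref{key} apply.

Finally, insert $2s_ks_{k+1}\le s_k^2/\lambda_k+\lambda_ks_{k+1}^2$ into (\ref{Q}). By (\ref{id4}) the coefficients of $s_1^2,\dots,s_N^2$ vanish, and what remains is $C_Ns_{N+1}^2\le R^2$.
\end{proof}

\subsection{Convergence Rate of the Residual}
For $\alpha=0$ we measure the accuracy of a point $x$ by the residual $\dist(0,Tx)$. Fix $N\ge1$ and $\gamma_1,\dots,\gamma_N\ge0$ with $\gamma_N>0$, and let $t_k:=\sum_{j=k+1}^N\gamma_j$. Starting from $h_0=\sigma_0=0$, consider for $1\le k\le N$
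\begin{equation}\label{alg2}
\begin{cases}
x_k=J_{\gamma_kA}\big(x_{k-1}-\gamma_k(Bx_{k-1}+h_{k-1})-t_k\sigma_{k-1}\big),\\[1mm]
h_k=h_{k-1}+\dfrac{x_k-x_{k-1}}{t_{k-1}},\qquad\sigma_k=\dfrac{\gamma_k(Bx_k-Bx_{k-1})}{t_{k-1}}.
\end{cases}
\end{equation}
Again $x_N$ needs only $N$ evaluations of $B$. The scheme combines (\ref{frb}) with the dual anchoring of Yoon, Kim, Suh and Ryu \cite{YKSR}, from which we also take the idea of comparing every iterate with the last one. Put
\begin{equation}\label{pr}
p:=\Big\lceil\frac{N+1}2\Big\rceil,\qquad r:=\Big\lfloor\frac{N+1}2\Big\rfloor,\qquad a:=\sqrt{\frac pr},\qquad\tau_N:=\sqrt{pr}=\sqrt{\Big\lfloor\frac{(N+1)^2}4\Big\rfloor}.
\end{equation}

\begin{theorem}\label{optres}
Let Assumptions 1, 2 hold with $\alpha=0$. Let $\rho\in(0,1]$, with $\rho<1$ if $N$ is odd, and choose $\gamma_k:=\rho b_k/L$ for $1\le k\le N$, where
\begin{equation}\label{zig}
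b_{2i}:=\frac{i(p-r)}{\tau_N},\qquad b_{2i+1}:=\frac{r-i(p-r)}{\tau_N}.
\end{equation}
Then (\ref{alg2}) is well defined and
$$
\dist(0,Tx_N)\le\frac{2LR}{\rho\,\tau_N}.
$$
\end{theorem}
\begin{proof}
The sequence $b=(b_1,\dots,b_N)$ is $(1,0,1,\dots,0,1)$ for odd $N$, and $(r,1,r-1,2,\dots,1,r)/\tau_N$ for even $N$. Thus $\gamma_N>0$ and $0\le L\gamma_k<1$, so Lemma \ref{res} applies. Formula (\ref{zig}) gives $b_0=b_{N+1}=0$ and, for $1\le k\le N+1$,
$$
b_{k-1}+b_k=1/a\ \text{ if $k$ is odd},\qquad b_{k-1}+b_k=a\ \text{ if $k$ is even}.
$$
Lemma \ref{schur}, with $d_k=1$ for odd $k$ and $d_k=a$ for even $k$, shows that $\Lambda(b)\le1$. Summing over the $p$ odd indices gives $\sum b_k=p/a=\tau_N$, so $t_0=\rho\tau_N/L$.

Let $\delta_k:=\Delta_k/t_{k-1}=h_k-h_{k-1}$ and $m_k:=\sigma_k-h_k$. As in (\ref{vk}), there is $v_k\in Tx_k$ (or $v_k:=0$ if $\gamma_k=0$) such that
$$
\gamma_kv_k=-\Delta_k+\gamma_kg_k-\gamma_kh_{k-1}-t_k\sigma_{k-1}=t_{k-1}m_k-t_km_{k-1}.
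$$
In particular $v_N=m_N$. For $1\le k<N$ let $\omega_k:=\frac{\gamma_k}{t_{k-1}t_k}=\frac1{t_k}-\frac1{t_{k-1}}$. Then $\omega_kv_k=\frac{m_k}{t_k}-\frac{m_{k-1}}{t_{k-1}}$, and so
$$
\sum_{k=1}^{j-1}\omega_k(v_k-v_N)=\frac{m_{j-1}-v_N}{t_{j-1}}+\frac{v_N}{t_0},\qquad1\le j\le N.
$$
Using the monotonicity of $T$ and $x_k-x_N=-\sum_{j=k+1}^N\Delta_j$, we obtain
$$
0\le\sum_{k=1}^{N-1}\omega_k\<v_k-v_N,x_k-x_N\>=\sum_{j=1}^N\<v_N+h_{j-1}-\sigma_{j-1},\delta_j\>-\frac1{t_0}\<v_N,x_N-x_0\>.
$$
Note that $\sum_j\delta_j=h_N$ and $2\sum_j\<h_{j-1},\delta_j\>=\|h_N\|^2-\sum_j\|\delta_j\|^2$. Also $2\<v_N,h_N\>+\|h_N\|^2=\|\sigma_N\|^2-\|v_N\|^2$, because $v_N+h_N=\sigma_N$. Therefore
\begin{equation}\label{resin}
\|v_N\|^2+\frac2{t_0}\<v_N,x_N-x_0\>\le\|\sigma_N\|^2-\sum_{j=1}^N\|\delta_j\|^2-2\sum_{j=1}^{N-1}\<\sigma_j,\delta_{j+1}\>.
\end{equation}
Put $\xi_j:=\|\delta_j\|$ for $j\le N$ and $\xi_{N+1}:=\|\sigma_N\|$. Then $\|\sigma_j\|\le b_j\xi_j$, and in particular $\|\sigma_N\|^2\le2b_N\xi_N\xi_{N+1}-\xi_{N+1}^2$. So the right-hand side of (\ref{resin}) is at most
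$$
2\sum_{j=1}^Nb_j\xi_j\xi_{j+1}-\sum_{j=1}^{N+1}\xi_j^2\le0.
$$
For every $x^*\in S$ we have $\<v_N,x_N-x^*\>\ge0$, and hence $\|v_N\|^2\le\frac2{t_0}\<v_N,x_0-x^*\>$. This gives $\|v_N\|\le2R/t_0$.
\end{proof}

\begin{remark}
i) For odd $N$, the restriction $\rho<1$ serves only to guarantee the resolvent. One can take $\rho=1$ whenever $J_{A/L}$ is defined on $H$, for instance if $A$ is maximally monotone.

ii) For $A=0$ and $N=2k-1$, the value $2LR/\tau_N=2LR/k$ is the guarantee of Lee and Kim \cite{LK}. Theorem \ref{optres} covers every $N$ and non-monotone $A$, and it avoids the term $\|x_1-x_0\|$ of \cite{COZ}.
\end{remark}

\subsection{Optimality}
By an \emph{$N$-method} we mean any deterministic procedure which knows $x_0$, $L$, $\alpha$ and a bound $R>0$ on $\dist(x_0,S)$, makes at most $K$ queries and then returns a point $\hat x\in H$. Each query asks for $Bz$ or for $J_{\gamma A}(z)$, where $z\in H$ and $\gamma>0$ depend arbitrarily on the previous answers. At most $N$ queries concern $B$. The integer $K$ depends on the method and can be arbitrarily large. No span condition is imposed.

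\begin{theorem}\label{lower}
Let $H$ be infinite dimensional, $x_0\in H$, $L,R>0$, $\alpha\ge0$ and $N\ge1$. For every $N$-method there are continuous affine mappings $A,B$ which satisfy Assumptions 1, 2 and $\dist(x_0,S)\le R$, such that $J_{\gamma A}$ is single-valued on $H$ for all $\gamma>0$ and
$$
\|\hat x-\tilde x\|\ge\frac R{\sqrt{C_N}}\quad\text{if }\alpha>0,\qquad\qquad\|T\hat x\|\ge\frac{2LR}{\tau_N}\quad\text{if }\alpha=0.
$$
\end{theorem}
\begin{proof}
By translation we may assume that $x_0=0$. Let $n:=N+1$, let $e_1,\dots,e_n$ be the canonical basis of $\R^n$, and let $U$ be the shift matrix, $Ue_j=e_{j+1}$ for $j<n$ and $Ue_n=0$. In both cases we use a matrix
$$
M=\kappa I+U^\top-U+G,
$$
where $G$ is upper triangular with $\<G\xi,\xi\>\ge0$ for all $\xi$, together with a vector $d\in\R^n$ such that
\begin{equation}\label{Md}
Md=ce_1\ \text{ for some }c\in\R,\qquad d_n=1.
\end{equation}

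\emph{Step 1: the problems.} Let $\eta:=R/\|d\|$. For an orthonormal family $f_1,\dots,f_n$ in $H$, put $\Phi x:=(\<x,f_j\>)_{j\le n}$, $V_k:={\rm span}\{f_1,\dots,f_k\}$, $V_0:=\{0\}$, and
$$
Ax:=L\Phi^*(M+U)\Phi x+\alpha(x-\Phi^*\Phi x),\qquad Bx:=-L\Phi^*(U\Phi x+\eta ce_1).
$$
Then $B$ is $L$-Lipschitz continuous, and
$$
Tx=L\Phi^*M(\Phi x-\eta d)+\alpha(x-\Phi^*\Phi x)
$$
is continuous and $\alpha$-monotone, hence maximally monotone. It vanishes at $\tilde x:=\eta\Phi^*d$, and $\|\tilde x\|=R$. The matrix $M+U$ is upper triangular with nonnegative diagonal. Hence, for every $\gamma>0$ and $0\le k\le n$, the mapping $Id+\gamma A$ is a bijection of $V_k\oplus V_n^\perp$ onto itself. For $k=n$ this space is $H$.

\emph{Step 2: the family can be chosen so that $\<\hat x,f_n\>=0$.} We use a resisting oracle, as in \cite{Nem,ParkRyu}. Suppose that $k\le N$ queries to $B$ have been answered and that $f_1,\dots,f_k$ are fixed. Let $A_k$ act on $V_k$ as the leading $k\times k$ block of $L(M+U)$, and on $V_k^\perp$ as $\alpha Id$. A resolvent query $(\gamma,z)$ is answered by $(Id+\gamma A_k)^{-1}z$. At the next query $z$ to $B$, we choose a unit vector $f_{k+1}$ orthogonal to $V_k$ and to all points queried so far, including $z$, and we answer
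$$
-L\Big(\eta cf_1+\sum_{j=1}^k\<z,f_j\>f_{j+1}\Big).
$$
When the method stops, at most $N$ vectors are fixed. We complete the orthonormal family with vectors orthogonal to $\hat x$ and to all queried points.

A point $z$ queried when $k$ vectors were fixed is then orthogonal to $f_{k+1},\dots,f_n$. So the answer to a query to $B$ equals $Bz$. Furthermore $z\in V_k\oplus V_n^\perp$, and $A=A_k$ on this subspace. By Step 1, the answer to a resolvent query equals $J_{\gamma A}(z)$. Thus the method applied to $(A,B)$ returns $\hat x$, and $\<\hat x,f_n\>=0$.

\emph{Step 3: the case $\alpha>0$.} Take $\lambda_0,\dots,\lambda_N$ as in Theorem \ref{optdist}. Let $s:=\sqrt{\kappa\lambda_N}\ge\kappa$ and
$$
G:=(s-\kappa)\Big(\frac1{s^2}e_Ne_N^\top-\frac2se_Ne_n^\top+e_ne_n^\top\Big),\quad\text{so that}\quad\<G\xi,\xi\>=(s-\kappa)\Big(\frac{\xi_N}s-\xi_n\Big)^2.
$$
Define $d_n:=1$, $d_N:=s$ and $d_k:=\lambda_kd_{k+1}$ for $k=N-1,\dots,0$, and let $d:=(d_1,\dots,d_n)$. The $j$-th entry of $(M+U)d$ is
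$$
\begin{cases}
\kappa d_j+d_{j+1}=\lambda_{j-1}d_j&\text{if }j<N,\\
\kappa s+1-(s-\kappa)/s=\lambda_{N-1}s&\text{if }j=N,\\
\kappa+(s-\kappa)=s&\text{if }j=n.
\end{cases}
$$
In each case it equals $d_{j-1}$. Hence (\ref{Md}) holds with $c=d_0$. Since $\<Gd,d\>=0$, we have $\kappa\|d\|^2=\<Md,d\>=d_0d_1$. On the other hand, (\ref{id1}) gives
$$
C_N=\prod_{k=1}^N\lambda_{k-1}\lambda_k=\frac{d_0}s\cdot\frac{d_1}s\cdot\lambda_N=\frac{d_0d_1}\kappa=\|d\|^2.
$$
By Step 2, $\|\hat x-\tilde x\|\ge|\<\tilde x,f_n\>|=\eta=R/\sqrt{C_N}$.

\emph{Step 4: the case $\alpha=0$.} With $p,r,a$ from (\ref{pr}), let
$$
G:=a(e_1e_1^\top+2e_1e_n^\top+e_ne_n^\top),\qquad d:=(1,a,1,a,\dots)\in\R^n.
$$
Then $\<G\xi,\xi\>=a(\xi_1+\xi_n)^2$. Since $a=1$ for even $n$, we always have $d_1=d_n=1$ and $d_2=d_{n-1}=a$. The entries of $Md$ and $M^\top d$ with index $1<j<n$ are $\pm(d_{j+1}-d_{j-1})=0$. Computing the first and the last entries, we find
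$$
Md=4ae_1,\qquad M^\top d=4ae_n,\qquad\|d\|^2=p+ra^2=2p.
$$
So (\ref{Md}) holds, and Step 2 yields
$$
\|T\hat x\|=L\|M(\Phi\hat x-\eta d)\|\ge\frac{L|\<\Phi\hat x-\eta d,M^\top d\>|}{\|d\|}=\frac{4aL\eta}{\|d\|}=\frac{2aLR}p=\frac{2LR}{\tau_N}.
$$
This completes the proof.
\end{proof}

\begin{remark}
i) Let $H$ be infinite dimensional. Theorems \ref{optdist}, \ref{optres} and \ref{lower} give, for every $N\ge1$,
$$
\inf\,\sup\|\hat x-\tilde x\|=\frac R{\sqrt{C_N}}\quad(\alpha>0),\qquad\inf\,\sup\dist(0,T\hat x)=\frac{2LR}{\tau_N}\quad(\alpha=0).
$$
Here the infimum is over all $N$-methods, and the supremum is over all pairs $(A,B)$ satisfying Assumptions 1, 2 and $\dist(x_0,S)\le R$.

ii) The number $\lambda_N$ minimizes the expression for $C_N$ in (\ref{CN}) over $[\kappa,\infty)$, and $F_k\le q^{1-k}$ for $k\ge1$ by induction. Hence $C_N\le F_{N+1}F_{N+2}/\kappa\le q^{-2N}/(1-q^2)$. So no $N$-method guarantees an error below $\sqrt{1-q^2}\,q^NR$, and the rate in Theorem \ref{lin} ii) is optimal.

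iii) The mapping $B$ in Theorem \ref{lower} is not monotone. Our upper bounds apply when $A$ and $B$ are both monotone, but we do not claim that they are optimal for that smaller class.
\end{remark}

\section{Numerical Examples}\label{sec4}
All numbers in this section are obtained from the formulas above. They are worst-case guarantees and do not come from computer experiments.

\begin{example}\label{ex1}
We check the sharpness of Theorem \ref{weak} in $\R^2$, identified with $\mathbb C$, with $x_0\ne0$. In both problems below $S=\{0\}$. If $Ax=ix$ and $B=0$, then $|x_k|^2=|x_0|^2\prod_{j\le k}(1+\gamma_j^2)^{-1}$, which tends to zero only if $\sum\gamma_k^2=\infty$.

Now take the step-sizes $(\gamma,\delta,\gamma,\delta,\dots)$ with $L(\gamma+\delta)\ge1$. Let $Ax=Bx=-ix/(\gamma+\delta)$, a pair of the type used in \cite{Shehu} for constant step-sizes. Then $B$ is $L$-Lipschitz continuous. With $b_k:=\gamma_k/(\gamma+\delta)$, iteration (\ref{frb}) reads
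$$
(1-ib_k)x_k=(1+i)x_{k-1}-ib_{k-1}x_{k-2},\qquad k\ge2.
$$
Since $b_k+b_{k-1}=1$, the numbers $I_k:=(1-ib_k)x_k-b_kx_{k-1}$ satisfy $I_k=iI_{k-1}$. As $I_1=(1-b_1+ib_1)x_0\ne0$, the sequence $(x_k)$ does not converge to the solution.
\end{example}

\begin{example}
Let $\kappa=\frac12$ and $N=3$. Then $(F_1,\dots,F_4)=(1,\frac12,\frac54,\frac98)$, $(\lambda_1,\lambda_2,\lambda_3)=(1,2,\frac23)$, $(w_1,w_2,w_3)=(1,2,0)$ and $C_3=4$. The step-sizes (\ref{steps}) are $(\frac1L,\frac1L,0)$, and (\ref{Q}) becomes
$$
(s_1-s_2)^2+(s_2-2s_3)^2+4\|x_3-\tilde x\|^2\le R^2.
$$
So three evaluations of $B$ halve the error, and no $3$-method guarantees more. For $\alpha=0$ and $N=4$, the step-sizes in (\ref{alg2}) are $(2,1,1,2)/(\sqrt6L)$ and the optimal residual is $2LR/\sqrt6$.
\end{example}

\begin{example}
Consider the data of \cite[Example 1]{Le},
$$
A=\begin{bmatrix}8&2&1\\2&6&1\\1&1&5\end{bmatrix},\qquad Bx=\begin{bmatrix}0.2\sin x^{(1)}\\0.1\cos x^{(3)}\\0.2\cos x^{(2)}\end{bmatrix}.
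$$
Here $L=0.2$ and $A-4.2I$ is positive definite, so we can take $\alpha=4$ and $\kappa=20$. Table \ref{tab} gives the number of evaluations of $B$ after which each estimate guarantees an error of at most $10^{-8}R$. Since $C_6\approx4.2\times10^{15}<10^{16}$, six evaluations cannot guarantee this accuracy on the class of problems with these constants.
\end{example}

\begin{table}[ht]
\centering
\caption{Guaranteed cost of the accuracy $10^{-8}R$ for $\kappa=20$}\label{tab}
\begin{tabular}{lcc}
\toprule
Estimate & Rate of the squared error & Evaluations of $B$\\
\midrule
\cite[Theorem 4]{Le}, largest $\gamma$ & $\approx0.5003$ per two evaluations & $108$\\
Theorem \ref{lin} i), largest $\gamma$ & $\approx1/1602$ per two evaluations & $10$\\
Theorem \ref{lin} ii) or Theorem \ref{optdist} & $\approx1/402$ per evaluation & $7$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}
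Tseng algorithm is one choice of step-sizes in a larger family, and a single tridiagonal quadratic form controls the convergence of this family when only $A+B$ is monotone. This form gives a more general weak convergence theorem. Optimizing it gives algorithms whose error and residual bounds cannot be improved by any deterministic method, for any number of evaluations of $B$. We leave open the exact complexity when $A$ and $B$ are both monotone, and the exact complexity of randomized methods.

\begin{thebibliography}{99}
\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
\bibitem{BL} H. Br\'ezis, P.-L. Lions, Produits infinis de r\'esolvantes, Israel J Math 29, 329--345, 1978.
\bibitem{COZ} Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, arXiv:2206.05248.
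\bibitem{JM} R. Jiang, A. Mokhtari, Generalized optimistic methods for convex-concave saddle point problems, arXiv:2202.09674.
\bibitem{KLL} G. Kotsalis, G. Lan, T. Li, Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation, SIAM J Optim 32(3), 2041--2073, 2022.
\bibitem{Le} B. K. Le, M. T. Tran, T. T. T. Pham, K. T. Vo, Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis, arXiv:2609.29552.
\bibitem{LK} S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, NeurIPS, 2021.
\bibitem{MT} Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J Optim 30(2), 1451--1472, 2020.
\bibitem{MK} I. Miyadera, K. Kobayasi, On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces, Nonlinear Anal 6, 349--365, 1982.
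\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, J Complexity 8, 153--175, 1992.
\bibitem{ParkRyu} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.
\bibitem{PR} J.-C. Pesquet, F. Rold\'an, Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems, arXiv:2608.22687.
\bibitem{Shehu} Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373.
\bibitem{SA} H. Shugart, J. M. Altschuler, Min-max optimization is strictly easier than variational inequalities, arXiv:2511.03052.
\bibitem{SS} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal 7, 323--345, 1999.
\bibitem{TD} Q. Tran-Dinh, Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments, arXiv:2303.17192.
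\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J Control Optim 38(2), 431--446, 2000.
\bibitem{YKSR} T. Yoon, J. Kim, J. J. Suh, E. K. Ryu, Optimal acceleration for minimax and fixed-point problems is not unique, arXiv:2404.13228.
\bibitem{YR} T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.
\end{thebibliography}
\end{document}
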